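\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Exact deadlock threshold and a global unfolding theorem\\ for collective decision-making on cooperative hypernetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies the model of Fontan and Zhang for collective decision-making on cooperative hypernetworks, in which a social effort parameter $\pi$ scales saturated interactions. For interactions of any order and strength, we find the exact effort at which the deadlock stops being globally stable. We show that any nonzero three-agent interaction creates an interval where the deadlock coexists with a stable decision. For nondegenerate sigmoids and bounded effort, we then determine all equilibria up to any effort that exceeds the first bifurcation value $\pi_1$ and satisfies $\pi/\pi_2+C(\omega+\alpha^2)<1$. They form a single, possibly unfolded, pitchfork. Here $\pi_2$ is the second bifurcation value of the origin, $\alpha$ is the relative weight of the higher-order interactions, $\omega$ is its spread among the agents, and $C$ does not depend on the number of agents or on the weights. Examples show that both terms $\omega$ and $\alpha^2$ are needed, and they disprove the conjectured stability of all nontrivial equilibria for $\pi\in(\pi_1,\pi_2)$.
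\end{abstract}

\section{Introduction}
Agents in a community often influence each other in groups, and group interactions can produce collective behaviors that pairwise ones do not \cite{Battiston}. Bistability is a recurring example. Sufficient conditions for it are known for multi-group epidemics on hypergraphs \cite{CVB}, and it appears in complex contagion \cite{KBS} and in opinion dynamics with modulatory interactions \cite{MBLF}.

We consider decision-making models of Hopfield type \cite{Hopfield}, in which agents transmit their opinions through sigmoidal functions and a parameter $\pi$ represents the social effort. The pairwise case is well understood \cite{Gray,FA18,FA22}. The origin, or deadlock, attracts all trajectories below a threshold $\pi_1$. Between $\pi_1$ and a second spectral threshold $\pi_2$ there are exactly two further equilibria, and both are stable.

Fontan and Zhang \cite{FZ} extended the model to hypernetworks and analyzed those of order $h=2$. They showed that small three-agent interactions unfold the pitchfork at $\pi_1$ \cite[Thm.~4]{FZ}. This result is local in the state, the effort, and the weights. They located the left endpoint $\pi_1^*$ of the resulting bistability interval when all agents have the same nonlinearity and the same proportion of group interactions \cite[Thm.~2, Lemma~2]{FZ}. Without these two assumptions, their global stability bound is at most $1$. They also conjectured that all nontrivial equilibria are stable for $\pi\in(\pi_1,\pi_2)$, a claim recorded without proof as \cite[Lemma~3]{FZ}.

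In this work, we obtain a global version of their theorem for every order $h$. With no restriction on the size of the weights, we give a formula for the exact threshold $\pi_1^*$ of global stability (Theorem~\ref{thm:origin}). We prove that $\pi_1^*<\pi_1$ whenever a three-agent interaction is present, and that a stable decision exists for every $\pi>\pi_1^*$ (Theorem~\ref{thm:bistable}).

Our main result (Theorem~\ref{thm:main}) concerns sigmoids with a nonzero third derivative at the origin and a bounded range of efforts. It shows that the unfolded pitchfork contains \emph{every} equilibrium up to $\pi_2$, apart from a relative margin $C(\omega+\alpha^2)$, provided this margin fits between $\pi_1$ and $\pi_2$. The constant $C$ is the same for hypernetworks of all sizes. Neither term of the margin can be reduced by more than a constant factor (Theorem~\ref{thm:sharp}). In particular, the conjecture of \cite{FZ} is false, already for six agents, and Theorem~\ref{thm:main} is a corrected form of it.

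Theorems~\ref{thm:origin} and~\ref{thm:bistable} use classical tools for monotone systems \cite{Smith,DH}, applied to $|x|$ because the model itself need not be monotone. Theorem~\ref{thm:main} uses a Lyapunov--Schmidt reduction \cite{GS}. Explicit neighborhoods on which this reduction is valid were recently obtained for Hopfield-like networks in \cite{GBB}. Here the reduction has to capture all equilibria, and its third derivative has to be controlled uniformly in the dimension. One of our examples continues equilibria from a decoupled limit, a device used for threshold networks in \cite{Boudourides,Avram}. We decouple in one direction only, which keeps the spectral gap open.

Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:model} recalls the model. The results are stated and proved in Section~\ref{sec:results}. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} lists open questions.

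\section{Notation and Technical Preliminaries}\label{sec:prelim}
\subsection{Notation and linear algebra}
The vector of ones is $\1$. Inequalities, absolute values, and positive parts $(\cdot)_+$ are taken entrywise, and $x>0$ means that all entries are positive. The spectral radius of $M$ is $\rho(M)$. The eigenvalues of a symmetrizable matrix are ordered as $\lambda_1\le\dots\le\lambda_n$. If $M\ge0$ is irreducible and $\Delta$ is a positive diagonal matrix, then by the Perron--Frobenius theorem the rightmost eigenvalue of $\Delta(M-I)$ is real, simple, and has the sign of $\rho(M)-1$.

\subsection{Hypernetworks}
A cooperative hypernetwork of order $h$ on $n\ge2$ nodes is given by nonnegative tensors $A^{(k+1)}=[a^{(k+1)}_{j_0\dots j_k}]$, $k=1,\dots,h$, which describe the $k$-interactions. As in \cite{FZ}, the matrix $A:=A^{(2)}$ is always symmetric and irreducible. The other tensors are arbitrary. The hypernetwork is \emph{symmetric} if each tensor is invariant under all permutations of its indices.

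Let $d_i=\sum_ja_{ij}$, $D=\diag(d_i)$, and $P=D^{-1}A$. We use the weighted inner product, mean, and norms
\[
\ip{y,z}=\frac{\sum_id_iy_iz_i}{\sum_id_i},\qquad \ip y=\ip{y,\1},\qquad \|y\|_p=\ip{|y|^p}^{1/p},\qquad \|y\|_\infty=\max_i|y_i|.
\]
A star denotes the adjoint for this inner product, so $P^*=P$. The higher-order interactions are collected in
\[
N_i(u)=\frac1{d_i}\sum_{k=2}^h\ \sum_{j_1,\dots,j_k}a^{(k+1)}_{ij_1\dots j_k}u_{j_1}\cdots u_{j_k},
\]
whose quadratic part is denoted by $N^{\rm q}$. The proportion of higher-order interactions of agent $i$ is $\alpha_i=N_i(\1)$. Its degree is $\delta_i=(1+\alpha_i)d_i$, and $\Delta=\diag(\delta_i)$. We measure the spread and the size of these interactions by
\[
\omega=\max_i\alpha_i-\min_i\alpha_i,\qquad
\alpha=\max_i\max_{0\le m\le h}\frac1{d_i}\sum_{k=\max\{2,m\}}^h\ \sum_{j_0,\dots,j_k:\,j_m=i}a^{(k+1)}_{j_0\dots j_k}.
\]
Thus $\alpha\ge\max_i\alpha_i$, with equality for symmetric hypernetworks. The proportional influence assumption of \cite{FZ} is $\omega=0$.

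\begin{lemma}\label{lem:holder}
There is $K=K(h)$ such that, whenever $\|u\|_\infty\le1$ and $1/p_0+1/p_1+1/p_2=1$,
\begin{align*}
|\ip{w,N(u)}|&\le K\alpha\|w\|_{p_0}\|u\|_{p_1}\|u\|_{p_2},&
|\ip{w,N'(u)y}|&\le K\alpha\|w\|_{p_0}\|y\|_{p_1}\|u\|_{p_2},\\
|\ip{w,N''(u)[y,z]}|&\le K\alpha\|w\|_{p_0}\|y\|_{p_1}\|z\|_{p_2},&
|\ip{w,N'''(u)[y,y,y]}|&\le K\alpha\|w\|_4\|y\|_4^3.
\end{align*}
\end{lemma}
\begin{proof}
For $k\ge2$, regard $A^{(k+1)}/\sum_jd_j$ as a measure on tuples of nodes. Each of its marginals is at most $\alpha d_i/\sum_jd_j$. Each inner product above is a sum of boundedly many integrals against these measures, with one factor per index. Bound any surplus factors $u_j$ by $1$ and apply H\"older's inequality.
\end{proof}

\subsection{Monotone systems}
Let $F:\R^n_+\to\R^n_+$ be bounded, $C^1$, and strictly order preserving: $x\le y$ and $x\ne y$ imply $F(x)\le F(y)$ and $F(x)\ne F(y)$. For the system $\dot x=\Delta(\pi F(x)-x)$ on $\R_+^n$, call $y\ge0$ a \emph{subsolution} if $y\le\pi F(y)$ and a \emph{supersolution} if $y\ge\pi F(y)$. We use the following known facts. See \cite{Smith,Walter} for (a) and (b), and \cite{DH} for (c).

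\begin{lemma}\label{lem:monotone}
\begin{enumerate}[label=(\alph*)]
\item If $z(t)\ge0$ is locally Lipschitz and its right derivative is at most $\Delta(\pi F(z)-z)$, then $z$ stays below every trajectory that starts above $z(0)$.
\item The trajectory from a subsolution increases to an equilibrium, and the trajectory from a supersolution decreases to one. The box between a subsolution and a larger supersolution is forward invariant.
\item Let $x\le y$ be distinct equilibria with no other equilibrium in the box $[x,y]$. Then there is a sequence $z_{k+1}=\pi F(z_k)$, $k\in\mathbb Z$, of distinct points that either increases from $x$ to $y$ or decreases from $y$ to $x$.
\end{enumerate}
\end{lemma}

\section{The decision-making model on a hypernetwork}\label{sec:model}
The model of \cite{FZ} for the opinions $x\in\R^n$ is
\begin{equation}\label{eq:model}
\dot x_i=-\delta_ix_i+\pi\sum_{k=1}^h\ \sum_{j_1,\dots,j_k}a^{(k+1)}_{ij_1\dots j_k}\,\psi_{j_1}(x_{j_1})\cdots\psi_{j_k}(x_{j_k}),\qquad i=1,\dots,n,
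\end{equation}
where $\pi>0$. The functions $\psi_i$ may differ from agent to agent.

\begin{assumption}[Nonlinearity]\label{as:psi}
Each $\psi_i$ is $C^2$, odd, and strictly concave on $(0,\infty)$, with $\psi_i'>0$, $\psi_i'(0)=1$, and $\psi_i(\pm\infty)=\pm1$.
\end{assumption}

These are conditions (A.1)--(A.4) of \cite{FZ}, with the smoothness made explicit. To count equilibria, we also need the usual condition that makes the cubic term of a pitchfork nonzero. Both assumptions hold for $\tanh$.

\begin{assumption}[Nondegeneracy]\label{as:cubic}
Each $\psi_i$ is $C^3$ and $\psi_i'''(0)<0$.
\end{assumption}

We use two compact forms of \eqref{eq:model}. The first is
\[
\dot x=\Delta(\pi F(x)-x),\qquad F(x)=\Delta^{-1}D\big(P\psi(x)+N(\psi(x))\big).
\]
On $\R^n_+$, the matrix $F'$ is nonnegative and irreducible, so Lemma~\ref{lem:monotone} applies there. On all of $\R^n$,
\begin{equation}\label{eq:dom}
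|F(x)|\le F(|x|)\le\1 .
\end{equation}
For the second form, let $u=\psi(x)$, $\phi_i=\psi_i^{-1}$, $\theta_i=(1+\alpha_i)/\pi$, and $\Theta=\diag(\theta_i)$. Then
\begin{equation}\label{eq:G}
\dot x=-\pi DG(u),\qquad G(u)=\Theta\phi(u)-Pu-N(u).
\end{equation}
Equilibria correspond to zeros of $G$. The Jacobian is $J=-\pi DH\Psi$, where $H=G'(u)$ and $\Psi=\diag(\psi_i'(x_i))$.

\section{Existence, number, and stability of equilibria}\label{sec:results}
Following \cite{FZ}, define
\[
\pi_1=1/\lambda_n(\Delta^{-1}A),\qquad \pi_2=1/\lambda_{n-1}(\Delta^{-1}A),
\]
with $\pi_2=\infty$ if $\lambda_{n-1}(\Delta^{-1}A)\le0$. The row sums of $\Delta^{-1}A$ give $1+\min_i\alpha_i\le\pi_1\le1+\max_i\alpha_i$. Let $v_1>0$ be the Perron vector of $\Delta^{-1}A$ with $\ip{v_1}=1$, and let $w_1=\Delta v_1$, which is a left Perron vector. Since $F'(0)=\Delta^{-1}A$, the origin is exponentially stable for $\pi<\pi_1$ and unstable for $\pi>\pi_1$, as in \cite[Lemma~1]{FZ}.

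\subsection{Global stability of the origin}
We first show that global stability is lost at
\begin{equation}\label{eq:pistar}
\pi_1^*:=\inf_{x>0}\ \max_i\frac{x_i}{F_i(x)}.
\end{equation}

\begin{theorem}\label{thm:origin}
Let Assumption~\ref{as:psi} hold. Then $1\le\pi_1^*\le\pi_1$, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item There is a greatest subsolution $\bar x(\pi)$. It is an equilibrium, it is nondecreasing in $\pi$, and every trajectory in $\R^n$ satisfies $\limsup_{t\to\infty}|x(t)|\le\bar x(\pi)$.
\item If $\pi<\pi_1^*$, the origin is globally asymptotically stable. If $\pi>\pi_1^*$, it is not, and $\bar x(\pi)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $x>0$ we have $F_i(x)\le\max_j\psi_j(x_j)<\|x\|_\infty$, so $\pi_1^*\ge1$. Taking $x=\varepsilon v_1$ with $\varepsilon\to0$ gives $\pi_1^*\le\pi_1$.

(i) For $L\ge\pi$, the point $L\1$ is a supersolution, so its trajectory $y(t)$ decreases to an equilibrium. Every subsolution is at most $\pi\1$ and therefore stays below $y(t)$. The limit is thus the greatest subsolution, whatever the value of $L$. A subsolution remains one when $\pi$ grows, so $\bar x$ is nondecreasing. If also $L\ge\|x(0)\|_\infty$, then \eqref{eq:dom} and Lemma~\ref{lem:monotone}(a) give $|x(t)|\le y(t)$.

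(ii) Since $A$ is irreducible, a nonzero equilibrium in $\R^n_+$ is positive. Hence $\bar x(\pi)\ne0$ implies $\pi\ge\pi_1^*$, and for $\pi<\pi_1^*$ all trajectories tend to $0$. Moreover, each $y(t)$ is a supersolution, and it is positive because $\dot y\ge-\Delta y$. The boxes $\{|x|\le y(t)\}$ are therefore forward invariant neighborhoods that shrink to $0$, which proves stability. For $\pi>\pi_1^*$, definition \eqref{eq:pistar} provides a positive subsolution.
\end{proof}

\begin{remark}\label{rem:prop}
Suppose $h=2$, $\psi_i=\psi$, and $\alpha_i=\alpha_1$ for all $i$. Looking at a largest entry of $x$ shows that the infimum in \eqref{eq:pistar} can be restricted to multiples of $\1$. Thus
\[
\pi_1^*=\inf_{\varepsilon>0}\frac{(1+\alpha_1)\varepsilon}{\psi(\varepsilon)+\alpha_1\psi(\varepsilon)^2},
\]
which is the threshold of \cite[Thm.~2]{FZ}.
\end{remark}

\subsection{Nontrivial equilibria for interactions of any strength}
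The next result shows that the coexistence of deadlock and decision requires neither small weights nor proportional influence.

\begin{theorem}\label{thm:bistable}
Let Assumption~\ref{as:psi} hold.
\begin{enumerate}[label=(\roman*)]
\item If $A^{(3)}\ne0$, then $\pi_1^*<\pi_1$.
\item For every $\pi>\pi_1^*$, the point $x^+=\lim_{\pi'\uparrow\pi}\bar x(\pi')$ is a positive, Lyapunov stable equilibrium. It is exponentially stable for almost every such $\pi$. If the $\psi_i$ are analytic, it is asymptotically stable for every such $\pi$.
\item If $\pi_1^*<\pi_1$, there is an unstable positive equilibrium for every $\pi\in(\pi_1^*,\pi_1)$. Moreover, $\bar x(\pi_1^*)>0$, and the rightmost eigenvalue of the Jacobian at this point is zero.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Since $\psi_i''(0)=0$, we have $F(x)=\Delta^{-1}Ax+B(x)+o(\|x\|_\infty^2)$, where $B=\Delta^{-1}DN^{\rm q}$. The number $\beta=\pi_1w_1^TB(v_1)/w_1^Tv_1$ is positive. The vector $\pi_1B(v_1)-\beta v_1$ is annihilated by $w_1^T$, so it equals $(I-\pi_1\Delta^{-1}A)z$ for some $z$. For small $\varepsilon>0$, the point $x=\varepsilon v_1+\varepsilon^2z$ is positive and
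\[
\pi_1F(x)-x=\varepsilon^2\beta v_1+o(\varepsilon^2)>0 .
\]
By \eqref{eq:pistar}, $\pi_1^*<\pi_1$.

(ii) By continuity, $x^+$ is an equilibrium. For $\pi_1^*<\pi'<\pi$ we have $0<\bar x(\pi')<\pi F(\bar x(\pi'))\le x^+$. Hence $z=x^+-\bar x(\pi')$ is positive, and
\[
z\ge\pi F(x^+)-\pi F(\bar x(\pi'))=M_{\pi'}z,
\]
where $M_{\pi'}\ge0$ is the average of $\pi F'$ along the segment. Thus $\rho(M_{\pi'})\le1$. In the limit, $M=\pi F'(x^+)$ satisfies $\rho(M)\le1$. If $\rho(M)<1$, then $x^+$ is exponentially stable.

Suppose $\rho(M)=1$, with right and left Perron vectors $v$ and $w$. We parametrize the equilibria near a turning point as in \cite{CR}. Since $w^TF(x^+)>0$, the matrix $[\,M-I\ \ F(x^+)\,]$ is onto, and its kernel is spanned by $(v,0)$. The solutions of $x=\pi'F(x)$ near $(x^+,\pi)$ therefore form a $C^1$ curve $(x(\tau),\pi(\tau))$ with $x(0)=x^+$ and $x'(0)=v$. For small $\tau>0$ we have $x(\tau)>x^+$. This forces $\pi(\tau)\ge\pi$, since otherwise $x(\tau)\le\bar x(\pi(\tau))\le x^+$. So $x(\tau)$ is a supersolution at $\pi$. The boxes $[\bar x(\pi'),x(\tau)]$ are forward invariant neighborhoods that shrink to $x^+$, which proves stability.

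In the analytic case, $\pi(\tau)$ is analytic. It is not constant, because the curve contains the points $(\bar x(\pi'),\pi')$ for $\pi'$ close to $\pi$. Hence $x^+$ is the only equilibrium in a small such box. Both corners converge to it, and by comparison so does the whole box.

Finally, $x^+$ is monotone in $\pi$ and thus differentiable almost everywhere. At a point of differentiability, $(I-M)\,dx^+/d\pi=F(x^+)>0$. Multiplying by $w^T$ excludes $\rho(M)=1$.

(iii) Fix $\pi'<\pi_1$. For $\pi\le\pi'$ and $y\to0$ in $\R^n_+\setminus\{0\}$,
\begin{equation}\label{eq:nosmall}
w_1^T(\pi F(y)-y)\le(\pi'/\pi_1-1+o(1))\,w_1^Ty<0 .
\end{equation}
Nonzero subsolutions are therefore bounded away from $0$. For $\pi\in(\pi_1^*,\pi_1)$, the positive equilibria form a nonempty compact set. Choose $y$ in this set with the least sum of entries, and apply Lemma~\ref{lem:monotone}(c) to $[0,y]$. The increasing alternative contradicts \eqref{eq:nosmall}. So there are supersolutions in $[0,y]\setminus\{y\}$ arbitrarily close to $y$. Their trajectories decrease to $0$, and $y$ is unstable.

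By \eqref{eq:nosmall}, the limit of $\bar x(\pi)$ as $\pi\downarrow\pi_1^*$ is a nonzero equilibrium, so $\bar x(\pi_1^*)>0$. Let $M=\pi_1^*F'(\bar x(\pi_1^*))$. If $\rho(M)<1$, the implicit function theorem gives positive equilibria below $\pi_1^*$. If $\rho(M)>1$, adding a small multiple of the Perron vector of $M$ gives a greater subsolution. Both are impossible, so $\rho(M)=1$.
\end{proof}

\subsection{The complete bifurcation diagram}
Theorem~\ref{thm:bistable} does not count the equilibria, and it does not describe those outside $\R^n_+$. The main result does both. Put $\kappa=\ip{v_1,N^{\rm q}(v_1)}$, which is positive exactly when $A^{(3)}\ne0$.

\begin{theorem}\label{thm:main}
Fix an order $h$, a bound $\bar\pi>1$, and a finite set $\mathcal S$ of functions satisfying Assumptions~\ref{as:psi} and~\ref{as:cubic}. There is a constant $C=C(h,\bar\pi,\mathcal S)$ with the following property. Consider \eqref{eq:model} on any cooperative hypernetwork of order $h$, with all $\psi_i\in\mathcal S$, and let $\hat\pi\in(\pi_1,\bar\pi]$ satisfy
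\begin{equation}\label{eq:cond}
\frac{\hat\pi}{\pi_2}+C(\omega+\alpha^2)<1 .
\end{equation}
Then the following list contains all nontrivial equilibria in $\R^n$ for $0<\pi\le\hat\pi$.
\begin{enumerate}[label=(\roman*)]
\item For $\pi<\pi_1^*$ there are none.
\item If $A^{(3)}\ne0$, there is one at $\pi_1^*$, where a nondegenerate saddle-node bifurcation occurs. For $\pi\in(\pi_1^*,\pi_1)$ there are two, both positive: $x^+$ is exponentially stable and $x^-$ is unstable. At $\pi_1$ there is only $x^+$, and $x^-$ crosses the origin in a transcritical bifurcation.
\item If $A^{(3)}=0$, then $\pi_1^*=\pi_1$. There are none at $\pi_1$, where a supercritical pitchfork bifurcation occurs.
\item For $\pi\in(\pi_1,\hat\pi]$ there are two, both exponentially stable: $x^+>0$, and $x^-$ with $\ip{\psi(x^-)}<0$.
\end{enumerate}
Moreover, $\kappa^2/C\le\pi_1-\pi_1^*\le C\kappa^2$. If the hypernetwork is symmetric, every trajectory converges to an equilibrium for $\pi\le\hat\pi$.
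\end{theorem}

\begin{proof}
Near $\pi_1$, we reduce the problem to the zeros of a strictly convex scalar function (Steps 2--5). For larger efforts, we show that at a nontrivial equilibrium all opinions have the same sign and comparable size, which forces stability (Steps 6 and 7).

We may assume $\bar\pi\ge4$. The constants $c_0,c_1>0$ and those implicit in $O(\cdot)$ depend only on $(h,\bar\pi,\mathcal S)$. We take $\epsilon>0$ small in terms of these constants, and then $C\ge\bar\pi(1+\epsilon^{-13})$.

\medskip\noindent\emph{Step 1: Normalization and an a priori bound.}
Let
\[
\lambda=\max\{\lambda_{n-1}(P),0\},\qquad \gamma=1-\lambda,\qquad s=1-\pi_1/\pi,\qquad \hat s=1-\pi_1/\hat\pi>0.
\]
The Courant--Fischer theorem gives $\lambda\le(1+\max_i\alpha_i)/\pi_2\le(\pi_1+\omega)/\pi_2$. Hence $\gamma-\hat s\ge(\pi_1/\hat\pi)(1-\hat\pi/\pi_2)-\omega$, and \eqref{eq:cond} implies
\begin{equation}\label{eq:small}
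\omega+\alpha^2<\epsilon^{13}(\gamma-\hat s)\le\epsilon^{13}\gamma .
\end{equation}
We work in the range $-\epsilon^5\gamma\le s\le\max\{\hat s,\epsilon^5\gamma\}$. There $1/2\le\pi\le\bar\pi$ and $|\theta_i-(1-s)|\le2\omega$. Write
\[
G(u)=(I-P)u+W(u),\qquad W(u)=-su+\chi(u)-f(u),
\]
where $\chi(u)=\Theta(\phi(u)-u)$ and $f(u)=N(u)+((1-s)I-\Theta)u$. For $\|u\|_\infty\le1$,
\begin{equation}\label{eq:f}
\|f(u)\|_\infty\le2\omega\|u\|_\infty+\alpha\|u\|_\infty^2 .
\end{equation}

By \eqref{eq:dom}, equilibria satisfy $\|u\|_\infty\le\bar u:=\max_{\psi\in\mathcal S}\psi(\bar\pi)<1$. Each $\phi_i$ is odd and strictly convex on $(0,1)$, with $\phi_i'(0)=1$ and $\phi_i'''(0)>0$. So $\chi_i$ is odd and increasing, and $\chi_i'''\ge c_0$ on a fixed neighborhood of $0$. By Taylor's theorem and compactness, for $0\le\xi\le\bar u$,
\begin{equation}\label{eq:chi}
\chi_i(\xi)\ge c_0\xi^3,\qquad \xi\chi_i'(\xi)-\chi_i(\xi)\ge c_0\xi^3,\qquad \chi_i^{(j)}(\xi)=O(\xi^{3-j})\quad(0\le j\le3).
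\end{equation}
If $|u_i|=\|u\|_\infty=R$, then $\sign(u_i)[(I-P)u]_i\ge0$. If also $R\le\bar u$, then
\begin{equation}\label{eq:max}
\sign(u_i)W_i(u)\ge R\,(c_0R^2-s-2\omega-\alpha R).
\end{equation}
Every nonzero zero of $G$ therefore satisfies
\begin{equation}\label{eq:apriori}
c_0\|u\|_\infty^2\le2s+O(\omega+\alpha^2).
\end{equation}

\medskip\noindent\emph{Step 2: A reduction that captures all equilibria.}
In Steps 2--5 we assume $|s|\le\epsilon^5\gamma$, and we put $r=\epsilon\sqrt\gamma$ and $\mu_0=\epsilon r$. Then $|s|+\omega=O(\epsilon^3r^2)$ and $\alpha\le\epsilon^5r$. By \eqref{eq:chi} and Lemma~\ref{lem:holder}, on the cube $\|u\|_\infty\le r$ both $W'(u)$ and $W'(u)^*$ have operator norm $O(r^2)=O(\epsilon^2\gamma)$ for every $\|\cdot\|_p$.

Let $\Pi y=\ip y\1$ and $\mathcal R=\int_0^\infty(e^{-\tau(I-P)}-\Pi)\,d\tau$. Then $(I-P)\mathcal R=\mathcal R(I-P)=I-\Pi$ and $\Pi\mathcal R=\mathcal R\Pi=0$. The integrand has norm at most $e^{-\gamma\tau}$ for $p=2$ and at most $2$ for $p=\infty$. By Riesz--Thorin interpolation, its norm for $p=4$ is at most $\sqrt2e^{-\gamma\tau/2}$. Hence $\mathcal R$ has norm at most $3/\gamma$ for $p=2$ and $p=4$.

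Let $\sat$ clip each entry to $[-r,r]$. For $|\mu|\le\mu_0$, the map $u\mapsto\mu\1-\mathcal RW(\sat u)$ is a contraction for $\|\cdot\|_4$, with constant $O(\epsilon^2)$. Its fixed point $u=u(\mu,s)$ satisfies
\begin{equation}\label{eq:close}
\|u-\mu\1\|_4=O(\epsilon^2|\mu|).
\end{equation}
It is the unique vector of mean $\mu$ for which
\begin{equation}\label{eq:red}
(I-P)u+W(\sat u)=g\1
\end{equation}
holds with a scalar $g=g(\mu,s)$. Taking means gives $g=\ip{W(\sat u)}=O(r^2|\mu|)=O(\epsilon r^3)$.

The clipping is inactive. Indeed, suppose $|u_i|=\|u\|_\infty\ge r$. Then row $i$ of \eqref{eq:red}, together with \eqref{eq:max} applied to $\sat u$, gives $|g|\ge c_0r^3/2$, a contradiction. So $\|u\|_\infty<r$ and $G(u)=g\1$. By the implicit function theorem, $u$ and $g$ are $C^3$ in $(\mu,s)$.

By \eqref{eq:apriori}, every zero of $G$ has $\|u\|_\infty=O(\epsilon^{5/2}\sqrt\gamma)<\mu_0$. The equilibria are therefore in bijection with the zeros of $g(\cdot,s)$ in $[-\mu_0,\mu_0]$. The origin corresponds to $\mu=0$.

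\medskip\noindent\emph{Step 3: Derivatives of the reduced function.}
Let $v=u_\mu$, so that $v=\1-\mathcal RW'v$ and $Hv=g_\mu\1$. Define $w$ by $w=\1-\mathcal R(W')^*w$. Then
\[
\ip v=\ip w=1,\qquad \|v-\1\|_4+\|w-\1\|_4=O(\epsilon^2).
\]
Since $H^*w$ is a multiple of $\1$, we have $\ip{w,H\zeta}=0$ whenever $\ip\zeta=0$. This applies to $u_{\mu\mu}$, $u_{\mu\mu\mu}$, and $u_s$. Differentiating $G(u)=g\1$ and pairing with $w$ gives
\begin{gather*}
g_{\mu\mu}=\ip{w,G''[v,v]},\qquad g_s=-\frac{\ip{w,\Theta\phi(u)}}{1-s},\\
g_{\mu\mu\mu}=\ip{w,G'''[v,v,v]}+3\ip{w,G''[v,u_{\mu\mu}]}.
\end{gather*}
By \eqref{eq:chi} and Lemma~\ref{lem:holder}, $\|G''[v,v]\|_2=O(r)\|v\|_4^2=O(r)$. The identity $u_{\mu\mu}=-\mathcal R(G''[v,v]+W'u_{\mu\mu})$ then gives $\|u_{\mu\mu}\|_2=O(r/\gamma)$. Consequently
\[
\ip{w,G''[v,u_{\mu\mu}]}=O(r)\|w\|_4\|v\|_4\|u_{\mu\mu}\|_2=O(\epsilon^2).
\]
With entrywise products, H\"older's inequality gives $\|wv^3-\1\|_1=O(\epsilon^2)$. The term containing $N'''$ is $O(\alpha)$. Hence $g_{\mu\mu\mu}=\ip{\chi'''(u)}+O(\epsilon^2)\ge c_0/2$. Also, \eqref{eq:close} gives $g_s=-\mu(1+O(\epsilon^2))$.

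Since $g(0,s)=0$, we can write $g=\mu q$ with $q(\mu,s)=\int_0^1g_\mu(\tau\mu,s)\,d\tau$. This function is $C^2$ and satisfies
\begin{equation}\label{eq:q}
c_0/6\le q_{\mu\mu}=O(1),\qquad -2\le q_s\le-1/2 .
\end{equation}
At $(\mu,s)=(0,0)$, the matrix $H=\Theta-P$ is self-adjoint and annihilates $v_1$, so $v=w=v_1$. It follows that
\begin{equation}\label{eq:q0}
q(0,0)=0,\qquad q_\mu(0,0)=-\kappa,\qquad \kappa=O(\alpha).
\end{equation}

\medskip\noindent\emph{Step 4: Counting near $\pi_1$.}
By \eqref{eq:q} and \eqref{eq:q0},
\[
q(\pm\mu_0,s)\ge c_0\mu_0^2/12-\kappa\mu_0-2|s|>0,
\]
and $-\min_\mu q(\mu,0)$ lies between two positive constant multiples of $\kappa^2$. The function $s\mapsto\min_\mu q(\mu,s)$ has difference quotients in $[-2,-1/2]$. It therefore has a unique zero $s^*\in(-\epsilon^5\gamma,0]$, and $|s^*|$ is comparable to $\kappa^2$.

By strict convexity, $q(\cdot,s)$ has no zero for $s<s^*$, one double zero $\mu^*$ for $s=s^*$, and two simple zeros $\mu_-<\mu_+$ for $s>s^*$. Theorem~\ref{thm:origin} identifies $\pi_1^*=\pi_1/(1-s^*)$, which gives (i) and the bounds on $\pi_1-\pi_1^*$.

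For $s>0$ we have $q(0,s)<0$, so $\mu_-<0<\mu_+$. For $s\le0$ and $\mu\le0$ we have $q>0$, except at $(0,0)$. If $\kappa>0$, it follows that $\mu^*>0$, that $0<\mu_-<\mu_+$ for $s\in(s^*,0)$, and that $\mu_-=0$ at $s=0$.

The recognition conditions of \cite{GS} can now be read off. If $\kappa>0$, then at $(\mu^*,s^*)$ we have $g=g_\mu=0$ and $g_{\mu\mu}>0>g_s$, a nondegenerate saddle-node. At $(0,0)$ we have $g=g_\mu=g_s=g_{ss}=0$, $g_{\mu s}<0$, $g_{\mu\mu}=-2\kappa$, and $g_{\mu\mu\mu}>0$. This is a transcritical bifurcation if $\kappa>0$ and a supercritical pitchfork if $\kappa=0$.

\medskip\noindent\emph{Step 5: Stability near $\pi_1$.}
If $\ip\zeta=0$, then $\ip{\zeta,H\zeta}\ge\frac\gamma2\|\zeta\|_2^2$. The compression of $H$ to the vectors of mean zero thus has positive determinant. Since $Hv=g_\mu\1$ and $\ip v=1$, the sign of $\det H$ is that of $g_\mu$, which equals $\mu q_\mu$ at a zero of $q$.

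If $\mu_->0$, then $\det H<0$ there, so $J$ has a positive eigenvalue. The stable positive equilibrium $x^+$ of Theorem~\ref{thm:bistable} must therefore correspond to $\mu_+$. The rightmost eigenvalue of its Jacobian is real, nonpositive, and nonzero, so $x^+$ is exponentially stable. For $s\in(s^*,0)$, the equilibrium $x^-$ corresponding to $\mu_-$ is positive by Theorem~\ref{thm:bistable}(iii).

It remains to treat $\mu=\mu_-<0$. From \eqref{eq:q} and $q(\mu_\pm,s)=0$ we get $q_\mu\le-c_0(\mu_+-\mu_-)/12$ at $\mu_-$. Hence $g_\mu\ge c_0\mu^2/12$. Only $N'(u)$ contributes to $H^*-H$, so Lemma~\ref{lem:holder} and \eqref{eq:close} give $\|(H^*-H)v\|_2=O(\alpha|\mu|)$. For $y=v+\zeta$ with $\ip\zeta=0$,
\[
\ip{y,Hy}=g_\mu+\ip{(H^*-H)v,\zeta}+\ip{\zeta,H\zeta}\ge\Big(\frac{c_0}{12}-O\big(\alpha^2/\gamma\big)\Big)\mu^2>0 .
\]
Thus $DH+H^TD$ is positive definite. Then $J^T\Psi+\Psi J=-\pi\Psi(H^TD+DH)\Psi$ is negative definite, and $J$ is Hurwitz.

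\medskip\noindent\emph{Step 6: Agreement in sign away from $\pi_1$.}
In Steps 6 and 7 we assume $\epsilon^5\gamma\le s\le\hat s$. By \eqref{eq:small},
\begin{equation}\label{eq:small2}
\omega+\alpha^2\le\epsilon^8\min\{s,\gamma-s\}.
\end{equation}
Let $u\ne0$ be a zero of $G$. With $Q=(1-s)I-P$, it solves
\begin{equation}\label{eq:Q}
Qu+\chi(u)=f(u).
\end{equation}
By \eqref{eq:apriori} and \eqref{eq:f}, $\|u\|_\infty=O(\sqrt s)$ and $\|f(u)\|_\infty=O(\epsilon^4s^{3/2})$.

We first bound the mean from below. Write $u=\mu\1+z$ with $\ip z=0$. Pairing \eqref{eq:Q} with $u$ gives
\[
(\gamma-s)\|z\|_2^2+c_0\|u\|_4^4\le s\mu^2+2\omega\|u\|_2^2+O(\alpha)\|u\|_2\|u\|_4^2 .
\]
The last term is at most $\frac{c_0}2\|u\|_4^4+O(\alpha^2)\|u\|_2^2$. Using \eqref{eq:small2} and $\|u\|_2^2=\mu^2+\|z\|_2^2$, we obtain
\[
(\gamma-s)\|z\|_2^2+c_0\|u\|_4^4\le4s\mu^2 .
\]
In particular $\mu\ne0$. Since $\omega\le\epsilon^8\sqrt{s(\gamma-s)}$, we also get $\omega\|u\|_2\le3\epsilon^8s|\mu|$. The mean of \eqref{eq:Q} now gives
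\[
s|\mu|\le O(\|u\|_4^3)+2\omega\|u\|_2+O(\alpha)\|u\|_4^2=O(s^{3/4}|\mu|^{3/2})+O(\epsilon^4s|\mu|).
\]
Hence $|\mu|\ge c_1\sqrt s$.

Next we show that every entry satisfies $\sign(\mu)u_i\ge c$, where $c=\epsilon\sqrt s$. The argument uses only the bound on $\|f(u)\|_\infty$, and the left side of \eqref{eq:Q} is odd, so we may assume $\mu>0$. Let $y^\pm=(\pm(u-c\1))_+$, $a=\ip{y^-}$, and $b=\ip{y^+}$. Then $b-a=\mu-c\ge c_1\sqrt s/2$ and $a+b=O(\sqrt s)$. Equation \eqref{eq:Q} becomes
\begin{equation}\label{eq:shift}
Q(y^+-y^-)+[\chi(u)-\chi(c\1)]=sc\1-\chi(c\1)+f(u),
\end{equation}
and each entry on the right is $sc(1+O(\epsilon^2))$.

We pair \eqref{eq:shift} with $a^2y^+-b^2y^-$, adapting an identity from discrete nodal domain theory \cite{DR}. Since $y^+$ and $y^-$ have disjoint supports, the vector $\zeta=ay^+-by^-$ satisfies
\[
\ip{a^2y^+-b^2y^-,Q(y^+-y^-)}=\ip{\zeta,Q\zeta}+(a-b)^2\ip{y^+,Py^-}.
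\]
This is nonnegative, because $\ip\zeta=0$ and $s<\gamma$. The bracket in \eqref{eq:shift} also contributes a nonnegative amount, because each $\chi_i$ is increasing. Therefore
\[
0\le sc\,ab\,\big(a-b+O(\epsilon^2)(a+b)\big).
\]
The last factor is negative and $b>0$. So $a=0$, that is, $u\ge c\1$.

\medskip\noindent\emph{Step 7: Stability and counting away from $\pi_1$.}
Since $|u|=\pm u$, we have $\Theta\phi(|u|)=P|u|\pm N(u)$. By \eqref{eq:chi}, for every $i$,
\[
\theta_i\phi_i'(u_i)|u_i|-\big[(P+|N'(u)|)\,|u|\big]_i\ge c_0c^3-(h+1)\alpha\|u\|_\infty^2\ge\big(c_0\epsilon^3-O(\epsilon^4)\big)s^{3/2}>0 .
\]
With $U=\diag(|u_i|)$, the matrix $HU$ is thus strictly row diagonally dominant with positive diagonal. The Jacobian is similar to $-\pi U^{-1}\Psi DHU$, so it is Hurwitz by Ger\v sgorin's theorem.

On $[\epsilon^5\gamma,\hat s]$, the nontrivial equilibria are therefore nondegenerate and bounded, and their means are bounded away from zero. By compactness and the implicit function theorem, the number of them with each sign of $\mu$ is constant on this interval. At $s=\epsilon^5\gamma$, Step 4 gives exactly one of each sign. This completes (iv).

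\medskip\noindent\emph{Step 8: Convergence.}
For a symmetric hypernetwork, $DG(u)$ is the Euclidean gradient of the Hopfield-type energy \cite{Hopfield}
\[
V(u)=\sum_id_i\theta_i\int_0^{u_i}\phi_i(\xi)\,d\xi-\sum_{k=1}^h\frac1{k+1}\sum_{j_0,\dots,j_k}a^{(k+1)}_{j_0\dots j_k}u_{j_0}\cdots u_{j_k}.
\]
By \eqref{eq:G}, $\dot V=-\pi^{-1}\sum_i\psi_i'(x_i)\dot x_i^2$. Trajectories are bounded and there are at most three equilibria, so LaSalle's principle gives convergence to one of them.
\end{proof}

Without higher-order interactions, \eqref{eq:cond} is the condition $\hat\pi<\pi_2$ of \cite{FA18,FA22}. For a fixed graph and a fixed $\hat\pi\le\bar\pi$ between its two thresholds, \eqref{eq:cond} holds for all sufficiently small higher-order tensors. Theorem~\ref{thm:main} thus covers the regime of \cite[Thm.~4]{FZ}.

\subsection{Sharpness of the margin}
We now show that each of the two terms in \eqref{eq:cond} is needed.

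\begin{theorem}\label{thm:sharp}
Let $h=2$ and $\psi_i=\tanh$ for all $i$.
\begin{enumerate}[label=(\roman*)]
\item For every $\alpha\in(0,1/2]$ and $m\ge1$, there is a symmetric hypernetwork with $3m+3$ agents and $\alpha_i=\alpha$ for all $i$ that has the following two properties. At some $\pi<\pi_1$ it has at least $2^m$ exponentially stable equilibria. At some $\pi\in(\pi_1,2)$ with $\pi/\pi_2+\alpha^2/16<1$ it has at least $3^m-1$ unstable nontrivial equilibria.
\item There are symmetric hypernetworks with arbitrarily small $\alpha=\omega>0$ that have at least two positive equilibria at some $\pi\in(\pi_1,2)$ with $\pi/\pi_2+\omega/23<1$.
\end{enumerate}
Consequently, Theorem~\ref{thm:main} fails if its margin is replaced by $C\omega+\alpha^2/16$ or by $\omega/24+C\alpha^2$, however large $C$ is.
\end{theorem}
\begin{proof}
Both examples are built from triangles. Take a symmetric, nonnegative, irreducible matrix $[\bar a_{kl}]$ with row sums $\bar d_k$, and numbers $\alpha_k\ge0$. Let $\bar P=[\bar a_{kl}/\bar d_k]$, and suppose $\bar p_{kk}\ge2/3$. Replace each index $k$ by three agents, joined by edges of weight $\bar a_{kk}/2$ and by one 2-interaction whose six entries equal $\alpha_k\bar d_k/2$. Join corresponding agents of triangles $k\ne l$ by edges of weight $\bar a_{kl}$.

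The agents of triangle $k$ have proportion $\alpha_k$. On vectors that are constant on each triangle,
\[
G_k(u)=\theta_k\phi(u_k)-[\bar Pu]_k-\alpha_ku_k^2,\qquad\phi=\operatorname{artanh}.
\]
On vectors with zero sum on each triangle, $P$ acts as $\bar P-\frac32\diag(\bar p_{kk})$, whose eigenvalues are nonpositive by Ger\v sgorin's theorem. The power series of $\phi$ shows that $\phi(\xi)/\xi$ is strictly convex and lies between $1$ and $1+\xi^2/(3-3\xi^2)$.

\medskip
(i) Let $\beta=1-\alpha^2/8$. Take a star with hub $0$ and leaves $k=1,\dots,m$, with
\[
\bar a_{00}=1,\qquad \bar a_{kk}=\nu\beta,\qquad \bar a_{0k}=\nu(1-\beta),
\]
and all $\alpha_k=\alpha$. Then $\pi_1=1+\alpha$. The map $G$ extends smoothly to $\nu=0$, where $P$ is block triangular with second largest eigenvalue $\beta$. So $\pi_2\to\pi_1/\beta$ as $\nu\to0$.

Consider the two efforts for which $\theta=\pi_1/\pi$ equals $1\pm\alpha^2/16$. At $\nu=0$, the hub equation holds with $u_0=0$. Each leaf equation then reads $u_kL(u_k)=0$, where
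\[
L(\xi)=\theta\phi(\xi)/\xi-\beta-\alpha\xi .
\]
This function is strictly convex and tends to $\infty$ as $\xi\to1$. It satisfies $0<L(0)\le3\alpha^2/16$ and $L(\alpha/2)\le\alpha^2(\frac3{16}+\frac1{10}-\frac12)<0$. It therefore has two simple zeros $0<\xi_1<\xi_2$. Choosing each $u_k\in\{0,\xi_1,\xi_2\}$ gives $3^m$ zeros of $G$.

At these zeros, the full matrix $H$ is block triangular. The hub block has eigenvalues $\theta-1$ and $\theta+\frac12$. A leaf block has the double eigenvalue $\theta\phi'(u_k)+\beta/2+\alpha u_k>0$. Its remaining eigenvalue is $L(u_k)+u_kL'(u_k)$, which is positive at $0$ and $\xi_2$ and negative at $\xi_1$. So all $3^m$ zeros persist for small $\nu>0$, with the same signs of the eigenvalues.

For $\nu>0$ the matrix $DH$ is symmetric, so by Sylvester's law of inertia the eigenvalues of $J$ have the signs of those of $-H$. If $\theta>1$, the $2^m$ choices with all $u_k\in\{0,\xi_2\}$ give exponentially stable equilibria. If $\theta<1$, all $3^m$ equilibria are unstable, and $1-\pi/\pi_2\to\alpha^2/(16\theta)>\alpha^2/16$.

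\medskip
(ii) Let $0<a\le0.09$, and choose an integer $m$ with $(4/3)^m\ge17/a$. Set
\[
\pi=1+a,\qquad b=\frac a{2\pi},\qquad \nu=\frac{a^2}4,\qquad \ell=m+3,\qquad \eta_j=\frac12\Big(\frac23\Big)^j.
\]
Take a path $0,\dots,\ell$ with $\bar p_{01}=\nu$, with $\bar p_{k,k-1}=6b$ for $1\le k\le\ell$, and with $\bar p_{k,k+1}=b$ for $1\le k<\ell$. Put the rest of each row on the diagonal, so that $\bar p_{kk}\ge2/3$. This birth--death matrix is reversible, so it comes from a symmetric $[\bar a_{kl}]$.

Let $\alpha_k=0$ for $k\ge1$, and define $\alpha_0$ by $\theta_0=1+\nu(1-\eta_m/2)$. Then $\alpha=\omega=\alpha_0\in[a,1.03a]$, and $\theta_k=1-2b$ for $k\ge1$. With the convention $y_{\ell+1}=y_\ell$,
\begin{equation}\label{eq:path}
\begin{aligned}
[(\Theta-\bar P)y]_0&=\nu\big((2-\eta_m/2)y_0-y_1\big),\\
[(\Theta-\bar P)y]_k&=b\,(5y_k-6y_{k-1}-y_{k+1}),\qquad 1\le k\le\ell.
\end{aligned}
\end{equation}

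We first locate $\pi_2$. The block $k\ge1$ of \eqref{eq:path} symmetrizes to a tridiagonal matrix with diagonal $b(5,\dots,5,4)$ and off-diagonal entries $-\sqrt6\,b$. Its eigenvalues are at least $(5-2\sqrt6)b>b/10$. Together with the bound for vectors of zero sum on each triangle, this gives $\ip{y,Py}\le(1-b/10)\ip{y,\Theta y}$ for all $y$ with zero sum on triangle $0$. These vectors form a hyperplane, and $\Theta^{-1}P=\pi\Delta^{-1}A$. Hence $\pi/\pi_2\le1-b/10<1-\omega/23$.

For $j\in\{m,\ell\}$, define $y^j_k=2^k-\eta_j3^k$ for $k\le j$, and $y^j_k=2^{j-1}$ for $k\ge j$. This sequence is positive and nondecreasing. It annihilates rows $1,\dots,j$ of \eqref{eq:path}, and $2y_0^j-y_1^j=\eta_j$. For $j=\ell$, row $0$ equals $\nu(\eta_\ell-\frac12\eta_m(1-\eta_\ell))$, which is negative. By the Perron--Frobenius theorem, $\rho(\Theta^{-1}P)>1$, that is, $\pi>\pi_1$.

Next let $u=2^{-m}y^m$, whose entries are at most $1/2$. For $1\le k\le m$ we have $G_k(u)\ge0$, because $\phi(\xi)\ge\xi$. For $k>m$ we have $G_k(u)=\phi(\frac12)/\pi-\frac12>0$. Finally,
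\[
G_0(u)\ge2^{-m}\big(\nu\eta_m/2-2^{-m}\alpha_0\big)\ge0
\]
by the choice of $m$. So $\phi(u)$ is a positive supersolution. Small positive multiples of $v_1$ are subsolutions, since $\pi>\pi_1$. Lemma~\ref{lem:monotone}(b) gives a positive equilibrium with $u_0\le2^{-m}<a$.

On the other hand, $G(a\1)\le0$. This follows from $\phi(a)\le a(1+a^2/2)$ and $(1+\nu)(1+a^2/2)\le1+a^2$. So there is a second positive equilibrium, with $u\ge a\1$.
\end{proof}

The hypernetworks in (i) satisfy every assumption of \cite{FZ}, including identical nonlinearities and proportional influence. They are counterexamples to \cite[Lemma~3]{FZ} for arbitrarily small $\alpha$.

\section{Numerical example}\label{sec:example}
Let $h=2$ and $\psi_i=\tanh$. Since $F_i(\varepsilon\1)\ge\tanh^2\varepsilon$, formula \eqref{eq:pistar} gives
\[
1\le\pi_1^*\le\min_{\varepsilon>0}\frac{\varepsilon}{\tanh^2\varepsilon}\approx1.72
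\]
for every cooperative hypernetwork, although $\pi_1$ can be arbitrarily large. When all $\alpha_i=1$, Remark~\ref{rem:prop} returns the value $\pi_1^*\approx1.44$ reported in \cite{FZ}.

Now take the six-agent hypernetwork of Theorem~\ref{thm:sharp}(i), with $m=1$ and $\alpha=1/2$. Here $\pi_1^*\approx1.318$ and $\pi_1=1.5$, and $\pi_2\to48/31\approx1.548$ as $\nu\to0$. At $\pi\approx1.477$ there are at least three stable equilibria. They are the origin, a positive consensus, and a state whose transmitted opinions on the two triangles tend to $(u_0,u_1)\approx(0,0.78)$. At $\pi\approx1.524$, which lies in $(\pi_1,\pi_2)$, there are two unstable nontrivial equilibria, with limits close to $(0,0.03)$ and $(0,0.81)$.

\subsection{A social interpretation}
The two terms of the margin correspond to two mechanisms. In the star, group reinforcement lets a peripheral subgroup hold a decision while the core stays almost undecided. This remains possible when the subgroup gives the core a share of its pairwise attention of order $\alpha^2$. In the path, agents without group ties are more responsive to weak opinions, by an amount of order $\omega$. A chain of such agents amplifies a weak opinion of the core, and saturates before the group reinforcement in the core takes effect. Under \eqref{eq:cond}, the graph is connected well enough that no mechanism produces additional equilibria.

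\section{Conclusion}\label{sec:conclusion}
For cooperative hypernetworks of any order and strength, we found the exact effort at which the deadlock loses global stability, and we showed that three-agent interactions always make it coexist with a stable decision on an interval of efforts. For nondegenerate sigmoids and bounded effort, the unfolded pitchfork is the whole bifurcation diagram under the spectral condition \eqref{eq:cond}. This condition is uniform in the number of agents and sharp up to the value of $C$.

We have not determined the best constant $C$. Convergence of all trajectories is proved only for symmetric hypernetworks, and it remains open for nonsymmetric tensors under \eqref{eq:cond}. Antagonistic interactions are a further direction.

\end{document}
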